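# Tolerated Noise and Rigidity of Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise sequences that a stochastic approximation algorithm tolerates do not depend on its regression function. We show that after Polyak–Ruppert averaging they essentially determine it. Let $f$ and $g$ be Lipschitz, strongly monotone maps with a common zero. Every bounded noise sequence tolerated for $f$ is tolerated for $g$ if and only if $g-f$ is a linear map into an invariant subspace along which $f$ is linear. On the real line, this means that $f=g$ or both are linear. Among analytic maps, a single sequence of signs makes the same distinction. We also construct mean-zero sign sequences for which the averaged algorithm solves the linear problems, a prescribed finite set of odd scalar analytic problems, and no other analytic problem. Likewise, convergence can hold for precisely a prescribed finite set of step size constants.

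**Keywords:** stochastic approximation, weighted averaging, noise sequences, rigidity, periodic inputs.

## 1. Introduction

The sample-path theory of the algorithm

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n \tag{1}$$

separates the regression function $f$ from the noise $\boldsymbol e=\{e_n\}$. Under suitable stability assumptions, convergence is equivalent to the Kushner–Clark condition, in which $f$ does not appear [KC, WCK1]. Recent probabilistic conditions preserve this separation [KRV]. Wang, Chong, and Kulkarni [WCK2] proved that it also survives averaging in the linear case: the weighted average $\mathcal A_a\boldsymbol x$ converges to the zero of $f$ exactly when $\mathcal A_a^2\boldsymbol e\to0$, whichever stable linear operator is used. For nonlinear problems, averaging has mostly been studied as a way to improve the rate of iterates that already converge; see, for example, [PJ, LM].

In this paper we ask the inverse question. *How much does the set of noise sequences tolerated by an averaged algorithm reveal about its regression function?* The results above suggest that it reveals nothing. We have not found the question in the literature.

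We answer it for all Lipschitz, strongly monotone maps on $\mathbb R^d$. When the averaging is slower than the algorithm, as in the Polyak–Ruppert scheme, the tolerated noise determines $f$ up to an explicit linear ambiguity. No such set of noise sequences properly contains another (Theorem 1). For analytic maps, one noise sequence of arbitrarily small amplitude suffices (Theorem 2). Mean-zero noise can select a prescribed finite set of regression functions, or of step size constants (Theorems 3 and 4). When the averaging sequence is the step size itself, as in [WCK2], the tolerated noise determines $f$ exactly up to addition of a linear map (Theorem 5).

The proofs use the mean of the periodic response of a contractive system. Such responses are well studied [RBS], and their means are the subject of work on the gain of entrainment [KKGM, MM]. That work compares different inputs to one system, whereas we need the linear relations among different systems. We borrow the second-order frequency expansion of periodic control [BFG], smoothing by dither [ZS], and first-order sigma-delta quantization. Theorem 2 is reminiscent of Sussmann's universal inputs for analytic systems [Su]. There the entire output is observed. Here we learn only whether its average tends to zero.

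Section 2 defines noise classes and identifies the linear ambiguity. Section 3 reduces the comparison of noise classes to linear relations among mean responses, and analyzes these relations. Section 4 contains the main theorems, and Section 5 some closing remarks.

## 2. Noise Classes

Let $\mathcal G$ be the set of maps $f:\mathbb R^d\to\mathbb R^d$ for which there are constants $0<m\le\ell$, depending on $f$, such that

$$\langle f(x)-f(y),x-y\rangle\ge m\|x-y\|^2,\qquad \|f(x)-f(y)\|\le\ell\|x-y\|.$$

Such a map is a bi-Lipschitz bijection, and its inverse is $C^2$ or (real) analytic whenever $f$ is. We place the desired point at the origin and write $\mathcal F=\{f\in\mathcal G:f(0)=0\}$.

The step size is positive, with $a_n\to0$ and $\sum a_n=\infty$. For large $n$, the map $x\mapsto x-a_nf(x)$ has Lipschitz constant at most $1-ma_n/2$. Consequently, for arbitrary points $p_n$,

$$\delta_{n+1}=\delta_n-a_n[f(p_n+\delta_n)-f(p_n)]+a_n\epsilon_n
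\quad\Longrightarrow\quad
\limsup\|\delta_n\|\le\frac2m\limsup\|\epsilon_n\|. \tag{2}$$

In particular, bounded noise gives bounded iterates, and the effect of the initial point tends to zero.

Let $\boldsymbol c$ be an averaging sequence with $c_1=1$, $0<c_n<1$ for $n\ge2$, and $\sum c_n=\infty$. As in [WCK2], the weighted average $\mathcal A_c\boldsymbol x=\{\bar x_n\}$ is

$$\bar x_n=(1-c_n)\bar x_{n-1}+c_nx_n=\frac1{\beta_n}\sum_{k=1}^n\gamma_kx_k,$$

where $\beta_n=\prod_{k=2}^n(1-c_k)^{-1}\to\infty$ and $\gamma_n=c_n\beta_n$. This operator is regular, that is, it preserves limits. Except in Section 4.4, we assume the following separation of time scales.

**(S)** With $q_n=\gamma_n/a_n$, we have $\eta_n:=\beta_n^{-1}\big(q_n+\sum_{k<n}|q_{k+1}-q_k|\big)\to0$.

**Example 1.** For the arithmetic average and a nonincreasing step size, $\eta_n\le2/(na_n)$. Thus (S) holds for Polyak–Ruppert averaging with $a_n=\theta n^{-\alpha}$, $\theta>0$, $0<\alpha<1$.

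**Definition 1.** The *noise class* $N(f)$ of $f\in\mathcal F$ is the set of bounded sequences $\boldsymbol e$ for which the iterates (1) satisfy $\mathcal A_c\boldsymbol x\to0$. We say that $f$ *tolerates* these sequences. A sequence is *centered* if $\mathcal A_c\boldsymbol e\to0$. It is a *sign sequence of amplitude $r$* if its terms lie in $\{-r,r\}^d$.

Summation by parts gives, for any sequence $\{\phi_n\}$,

$$\Big\|\frac1{\beta_n}\sum_{k=1}^n\gamma_k\frac{\phi_{k+1}-\phi_k}{a_k}\Big\|\le\eta_n\max_{k\le n+1}\|\phi_k-\phi_1\|. \tag{3}$$

Taking $\phi_n=x_n$ shows that $\mathcal A_c\{e_n-f(x_n)\}\to0$ for bounded noise. Hence the noise class of every linear $f\in\mathcal F$ consists of the bounded centered sequences. A similar coincidence occurs when only part of $f$ is linear.

**Definition 2.** A subspace $W$ is *flat* for $f\in\mathcal G$ if there is a linear map $B:W\to W$ such that

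$$f(x+w)=f(x)+Bw\qquad(x\in\mathbb R^d,\ w\in W).$$

The sum of two flat subspaces is flat, so there is a largest one. We denote it by $W_f$.

**Example 2.** If $d=1$ and $f\in\mathcal F$ is nonlinear, then $W_f=\{0\}$. For $f(s,t)=(s,t+\sin s)$, the subspace $W_f$ is the second coordinate axis.

**Proposition 1.** *Let $f,g\in\mathcal F$. If $g-f$ is linear with range in $W_f$, then $N(f)=N(g)$.*

*Proof.* Put $L=g-f$. For $w\in W_f$ we have $g(x+w)=g(x)+(B+L)w$. Thus $W_f$ is flat for $g$, the hypothesis is symmetric, and it suffices to prove one inclusion.

Let $\boldsymbol e\in N(f)$, and let $\boldsymbol x,\boldsymbol y$ be the iterates for $f,g$ from a common initial point. By induction, $z_n=y_n-x_n$ lies in $W_f$ and satisfies

$$z_{n+1}=z_n-a_n[(B+L)z_n+Lx_n].$$

Since $\boldsymbol z$ is bounded, (3) gives $(B+L)\bar z_n+L\bar x_n\to0$. On $W_f$ the map $B+L$ agrees with $g$, so it is invertible. Hence $\bar z_n\to0$ and $\bar y_n\to0$. □

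We will show that this is the only way in which one noise class can be contained in another.

## 3. Mean Responses

### 3.1. Periodic Inputs

An *input* is a bounded, measurable, periodic function $u:\mathbb R\to\mathbb R^d$. Let $\mathcal U_r$ be the set of inputs with values in $[-r,r]^d$, and let $\mathcal U_\infty$ be the set of all inputs. Unless stated otherwise, $0<r<\infty$. For $f\in\mathcal G$, consider

$$\dot X=-f(X)+u. \tag{4}$$

If $X,Y$ are solutions with forcing terms $u,v$, periodic or not, then strong monotonicity gives

$$\|X(t)-Y(t)\|\le e^{-m(t-s)}\|X(s)-Y(s)\|+\int_s^te^{-m(t-\sigma)}\|u(\sigma)-v(\sigma)\|\,d\sigma. \tag{5}$$

For an input $u$, the period map is therefore a contraction, and (4) has a unique periodic solution.

**Definition 3.** The *mean response* $M_f(u)$ is the mean of this periodic solution over a period.

For a constant input $v$ we have $M_f(v)=f^{-1}(v)$. For inputs with a common period, (5) bounds $\|M_f(u)-M_f(v)\|$ by $1/m$ times the mean of $\|u-v\|$.

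Suppose that $f\in\mathcal F$ and that the forcing takes values in $[-r,r]^d$. Periodic solutions, and solutions started at $0$, stay in the ball of radius $R=r\sqrt d/m$. If the forcing of such a solution $X$ agrees on a bounded interval $J$ with an input $u\in\mathcal U_r$ of period $\tau$, then (5) gives

$$\Big\|\int_J\big(X(t)-M_f(u)\big)\,dt\Big\|\le\frac{2R}m+2R\tau\le C_{f,r}(1+\tau). \tag{6}$$

**Lemma 1.**

1. *Given $u_1,\dots,u_p\in\mathcal U_r$, a probability vector $\lambda$, and $\epsilon>0$, there is $u\in\mathcal U_r$ such that $\|M_g(u)-\sum_i\lambda_iM_g(u_i)\|\le C_{g,r}\epsilon$ for all $g\in\mathcal F$.*
2. *There is a countable set $\mathcal D\subset\mathcal U_r$ such that, for each $u\in\mathcal U_r$, some sequence $u_j\in\mathcal D$ satisfies $M_g(u_j)\to M_g(u)$ for all $g\in\mathcal F$.*

*Proof.* Let $u_i$ have period $\tau_i$, and choose an integer $\tau\ge\epsilon^{-1}\sum_i(1+\tau_i)$. Divide $[0,\tau)$ into intervals of lengths $\lambda_i\tau$, set $u=u_i$ on the $i$th interval, and extend periodically. Part 1 follows from (6).

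For part 2, take for each integer period a countable $L^1$-dense set of inputs in $\mathcal U_r$ with that period. Then apply part 1 with $p=1$. □

### 3.2. From Inputs to Noise Sequences

The noise sequence in the next lemma is the same for all regression functions.

**Lemma 2.** *Given $u_1,u_2,\ldots\in\mathcal U_r$, there is a sign sequence $\boldsymbol e$ of amplitude $r$ such that, for every $g\in\mathcal F$,*

$$\boldsymbol e\in N(g)\iff M_g(u_j)\to0.$$

*Proof.* Let $u_j$ have period $\tau_j$, and put $D_j=\sum_{i\le j}(1+\tau_i)$ and $t_n=\sum_{k<n}a_k$. Choose $1=n_1<n_2<\cdots$ so that, for $j\ge2$,

$$D_j\sup_{n\ge n_j}\eta_n\le\frac1j,\qquad \beta_{n_j-1}\ge j\beta_{n_{j-1}}. \tag{7}$$

Define $u:[0,\infty)\to[-r,r]^d$ by $u=u_j$ on $[t_{n_j},t_{n_{j+1}})$.

We define $\boldsymbol e$ recursively. Put $\rho_n=\sum_{k<n}a_ke_k-\int_0^{t_n}u$. Let each coordinate of $e_n$ be $-r$ if that coordinate of $\rho_n$ is nonnegative, and $r$ otherwise. At step $n$, a nonnegative coordinate of $\rho_n$ cannot increase, a negative one cannot decrease, and each moves by at most $2ra_n$. A coordinate that switches between these two cases infinitely often therefore tends to zero. Any other coordinate is eventually monotone and bounded. Thus $\rho_n$ has a limit $\rho_\infty$.

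Fix $g\in\mathcal F$, let $\boldsymbol x$ be its iterates, and let $\dot X=-g(X)+u$ with $X(0)=0$. The function $X$ is Lipschitz. Hence $\delta_n=x_n-X(t_n)-(\rho_n-\rho_\infty)$ satisfies

$$\begin{aligned}\delta_{n+1}&=\delta_n-a_ng(x_n)+\int_{t_n}^{t_{n+1}}g(X)\,dt\\&=\delta_n-a_n[g(X(t_n)+\delta_n)-g(X(t_n))]+o(a_n).\end{aligned}$$

By (2), $x_n-X(t_n)\to0$.

Set $\mu_n=M_g(u_j)$ for $n_j\le n<n_{j+1}$, and $\phi_n=\sum_{k<n}\int_{t_k}^{t_{k+1}}(X-\mu_k)\,dt$. By (6), $\|\phi_n\|\le C_{g,r}D_j$ for $n\le n_{j+1}$. Moreover,

$$\frac{\phi_{n+1}-\phi_n}{a_n}=x_n-\mu_n+o(1).$$

It follows from (3) and (7) that $\bar x_n-\bar\mu_n\to0$.

If $M_g(u_j)\to0$, then $\bar\mu_n\to0$ by regularity. The converse holds because $\boldsymbol\mu$ is bounded, so that the second condition in (7) gives $\bar\mu_{n_{j+1}-1}-M_g(u_j)\to0$. □

**Definition 4.** A family $f_1,\dots,f_k\in\mathcal F$ is *$r$-balanced* if the convex cone generated by the vectors

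$$M(u)=(M_{f_1}(u),\dots,M_{f_k}(u)),\qquad u\in\mathcal U_r,$$

is a linear subspace of $\mathbb R^{kd}$.

**Example 3.** A single map is $r$-balanced for every $r$, since its responses to constant inputs fill a neighborhood of $0$. A family of odd maps is also $r$-balanced for every $r$, since then $M(-u)=-M(u)$.

**Proposition 2.** *Let $f_1,\dots,f_k$ be $r$-balanced. There is a sign sequence $\boldsymbol e$ of amplitude $r$ such that $g\in\mathcal F$ tolerates $\boldsymbol e$ if and only if there are $d\times d$ matrices $T_i$ with*

$$M_g=\sum_{i=1}^kT_iM_{f_i}\quad\text{on }\mathcal U_r. \tag{8}$$

*In particular, each $f_i$ tolerates $\boldsymbol e$.*

*Proof.* Add to $\mathcal D$ finitely many inputs whose images under $M$ generate the cone in Definition 4. Let $\Lambda$ be the space of finitely supported real functions on $\mathcal D$. Extend $M$ and each $M_g$ linearly to $\Lambda$, and let $\Lambda_0=\ker M$.

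By balance, every $u\in\mathcal D$ belongs to the support of a nonnegative element of $\Lambda_0$. Adding multiples of such elements makes any element of $\Lambda_0$ nonnegative. Hence $\Lambda_0$ is spanned by the probability vectors it contains. Since its dimension is at most countable, it is spanned by a sequence $\lambda^1,\lambda^2,\dots$ of them.

Let $i(j)$ take every positive integer value infinitely often. Lemma 1 provides $u_j\in\mathcal U_r$ with

$$\|M_g(u_j)-M_g(\lambda^{i(j)})\|\le C_{g,r}/j\qquad(g\in\mathcal F).$$

Let $\boldsymbol e$ be given by Lemma 2. Then $\boldsymbol e\in N(g)$ if and only if $M_g$ vanishes on $\Lambda_0$, that is, if and only if $M_g$ factors linearly through $M$ on $\Lambda$. By part 2 of Lemma 1, this is equivalent to (8). □

### 3.3. Linear Relations among Mean Responses

We test (8) on small oscillations about a constant input. For differentiable $f\in\mathcal G$, the eigenvalues of $Df$ and of $D(f^{-1})$ have positive real parts.

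**Lemma 3.** *Let $f\in\mathcal G$ be $C^2$, and let $b,v\in\mathbb R^d$. Put $P=D(f^{-1})(v)$, and let $H$ be the Hessian of $b^\top f^{-1}$ at $v$. For $\xi\in\mathbb C^d$ and real $\omega\ne0$, the input $u_\epsilon(t)=v+\epsilon\operatorname{Re}(\xi e^{\mathrm i\omega t})$ satisfies*

$$b^\top M_f(u_\epsilon)=b^\top f^{-1}(v)+\frac{\epsilon^2}4\,\xi^*(I-\mathrm i\omega P^\top)^{-1}H(I+\mathrm i\omega P)^{-1}\xi+o(\epsilon^2).$$

*Proof.* Let $X$ be the periodic solution and $Y=X-f^{-1}(v)$. By (5), $Y=O(\epsilon)$ uniformly, so

$$\dot Y=-P^{-1}Y+\epsilon\operatorname{Re}(\xi e^{\mathrm i\omega t})+O(\epsilon^2).$$

Put $\zeta=(I+\mathrm i\omega P)^{-1}\xi$. Applying (5) to the linear map $P^{-1}$ gives $Y=\epsilon P\operatorname{Re}(\zeta e^{\mathrm i\omega t})+O(\epsilon^2)$. Therefore

$$V:=f(X)-v=\epsilon\operatorname{Re}(\zeta e^{\mathrm i\omega t})+O(\epsilon^2).$$

Integrating (4) over a period shows that $V$ has mean exactly zero. Now take means in

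$$b^\top X=b^\top f^{-1}(v)+b^\top PV+\tfrac12V^\top HV+o(\epsilon^2).$$

The mean of $V^\top HV$ is $\frac12\epsilon^2\zeta^*H\zeta+o(\epsilon^2)$, which gives the formula. □

The next proposition separates the terms of (8) according to their poles.

**Proposition 3.** *Let $g,f_1,\dots,f_k\in\mathcal G$ be $C^2$ and satisfy (8). Fix $v\in(-r,r)^d$ and $b\in\mathbb R^d$. Put $Q=D(g^{-1})(v)$ and $P_i=D(f_i^{-1})(v)$, and let $H_i$ be the Hessian of $b^\top T_if_i^{-1}$ at $v$. Suppose that $P_1$ shares no eigenvalue with any $P_i$, $i\ne1$, for which $H_i\ne0$. Then*

$$H_1P_1^{\,j}(Q-P_1)=0\qquad(j\ge0). \tag{9}$$

*Proof.* Let $H$ be the Hessian of $b^\top g^{-1}$ at $v$. Lemma 3 and polarization give

$$(I-sQ^\top)^{-1}H(I+sQ)^{-1}=\sum_i(I-sP_i^\top)^{-1}H_i(I+sP_i)^{-1} \tag{10}$$

for nonzero imaginary $s$, and hence as an identity of rational functions.

We use the standard additive splitting of a spectral density. Let $Z$ and $Z_i$ be the unique solutions of the Lyapunov equations

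$$ZQ+Q^\top Z=H,\qquad Z_iP_i+P_i^\top Z_i=H_i.$$

Then $sH=Z(I+sQ)-(I-sQ^\top)Z$, and similarly for $H_i$. Multiplying (10) by $s$ and rearranging gives

$$Z(I+sQ)^{-1}-\sum_iZ_i(I+sP_i)^{-1}=(I-sQ^\top)^{-1}Z-\sum_i(I-sP_i^\top)^{-1}Z_i.$$

The left side has poles only in the open left half-plane, and the right side only in the open right half-plane. Both vanish at infinity, so both are zero. Expanding the left side at $s=0$ shows that

$$Z\pi(Q)=\sum_iZ_i\pi(P_i)$$

for every polynomial $\pi$.

Note that $Z_i=0$ when $H_i=0$. By the hypothesis on eigenvalues, there is thus a polynomial $\pi_1$ with $\pi_1(P_1)=I$ and $Z_i\pi_1(P_i)=0$ for $i\ne1$. Taking $\pi(z)=\pi_1(z)z^j$ gives $Z\pi_1(Q)Q^j=Z_1P_1^j$. The case $j=0$ reads $Z\pi_1(Q)=Z_1$, so $Z_1Q^j=Z_1P_1^j$ for all $j$. Hence

$$Z_1P_1^j(Q-P_1)=Z_1Q^{j+1}-Z_1P_1^{j+1}=0\qquad(j\ge0).$$

Since $H_1=Z_1P_1+P_1^\top Z_1$, this proves (9). □

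For two maps no hypothesis on eigenvalues is needed, and (9) produces a flat subspace.

**Proposition 4.** *Let $f,g\in\mathcal G$ and $0<r\le\infty$, and suppose that $M_g=TM_f$ on $\mathcal U_r$. Put $\Omega=f^{-1}((-r,r)^d)$. Then $T$ is invertible and $g(Tx)=f(x)$ on $\Omega$. Furthermore:*

1. *If $f,g$ are $C^2$, there are a subspace $W\supseteq\operatorname{ran}(T-I)$ and a linear map $B:W\to W$ such that $Df(x)|_W=B$ for all $x\in\Omega$.*
2. *If $r=\infty$, then $\operatorname{ran}(T-I)\subseteq W_f$, without any smoothness assumption.*

*Proof.* Constant inputs give $g^{-1}=Tf^{-1}$ on $(-r,r)^d$. Thus $g\circ T=f$ on $\Omega$. The range of $T$ contains an open set, so $T$ is invertible.

(1) Apply Proposition 3 with $k=1$, writing $P(v)=D(f^{-1})(v)$. Here $Q-P=(T-I)P$, the matrix $P$ is invertible, and $b^\top T$ is an arbitrary row vector. Therefore

$$D^2(f^{-1})(v)\big[P(v)^j(T-I)\xi,\ \cdot\,\big]=0 \tag{11}$$

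for all $v\in(-r,r)^d$, $\xi\in\mathbb R^d$, and $j\ge0$.

We claim that $P(v)^j(T-I)\xi$ does not depend on $v$. This is clear for $j=0$. If it holds for $j$, and $w$ is the constant value, then (11) says that $v\mapsto P(v)w$ has zero derivative. This proves the claim for $j+1$.

Let $W$ be the span of all these vectors. Then $P(v)$ restricts to an automorphism of $W$ that is independent of $v$. Take $B$ to be its inverse.

(2) Let $\nu$ be a probability measure on the unit ball with a smooth, compactly supported density and mean zero. Put $f^\nu(x)=\int f(x+p)\,\nu(dp)$. This is a smooth member of $\mathcal G$ with the same constants as $f$.

Choose smooth $1$-periodic curves $\varphi_j$ in the unit ball whose occupation measures $\nu_j$ converge weakly to $\nu$. Such curves are obtained by resting at finitely many points and moving quickly between them. Given an input $u$ of period $\tau$, set $\psi_j(t)=\varphi_j(jt/\tau)$. Let $X_j$ be the periodic solution of (4) for the input $u+\dot\psi_j$. Then $Y_j=X_j-\psi_j$ satisfies

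$$\dot Y_j=-f(Y_j+\psi_j)+u.$$

Since $\|f(Y_j+\psi_j)-f(Y_j)\|\le\ell$, inequality (5) shows that the $Y_j$ are uniformly bounded, and hence uniformly Lipschitz. Each $Y_j$ varies by $O(1/j)$ on an interval of length $\tau/j$, and $f^{\nu_j}\to f^\nu$ locally uniformly. Every uniform subsequential limit of the $Y_j$ therefore solves $\dot Y=-f^\nu(Y)+u$. By uniqueness of the periodic solution, and because the mean of $\psi_j$ tends to zero,

$$M_f(u+\dot\psi_j)\to M_{f^\nu}(u).$$

The same holds for $g$, so $M_{g^\nu}=TM_{f^\nu}$ on $\mathcal U_\infty$.

By part 1, $f^\nu$ has a flat subspace containing $\operatorname{ran}(T-I)$. Let $\Pi_\nu$ be the orthogonal projection onto it. Extend its linear map by zero on the orthogonal complement, obtaining a matrix $B_\nu$ with $\|B_\nu\|\le\ell$. For all $x,y$,

$$f^\nu(x+\Pi_\nu y)=f^\nu(x)+B_\nu y,\qquad \Pi_\nu B_\nu=B_\nu,\qquad \Pi_\nu(T-I)=T-I.$$

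Shrink the support of $\nu$ to $0$ along a sequence for which $\Pi_\nu$ and $B_\nu$ converge. The three identities pass to the limit. The range of the limiting projection is flat for $f$ and contains $\operatorname{ran}(T-I)$. □

## 4. Rigidity of Averaged Stochastic Approximation

### 4.1. Comparison of Noise Classes

We can now prove the converse of Proposition 1.

**Theorem 1.** *Suppose that (S) holds. For $f,g\in\mathcal F$, the following are equivalent:*

1. *$N(f)\subseteq N(g)$;*
2. *$N(f)=N(g)$;*
3. *$g-f$ is a linear map with range in $W_f$.*

*Proof.* $(3\Longrightarrow2)$ is Proposition 1, and $(2\Longrightarrow1)$ is trivial.

$(1\Longrightarrow3)$ For each $r$, apply Proposition 2 to the single map $f$. The resulting sequence belongs to $N(f)$, hence to $N(g)$, and so $M_g=T_rM_f$ on $\mathcal U_r$. Since $g^{-1}=T_rf^{-1}$ near $0$, the matrix $T=T_r$ does not depend on $r$.

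By Proposition 4, $g=f\circ T^{-1}$ and $\operatorname{ran}(T-I)\subseteq W_f$. Since $T^{-1}x-x=-(T-I)T^{-1}x\in W_f$, we obtain

$$g(x)=f(x)+B(T^{-1}-I)x, \tag{12}$$

which is condition 3. □

Thus a map with $W_f=\{0\}$, such as any nonlinear scalar map, is determined by its noise class. Also, no problem is strictly more tolerant of noise than another. In particular, every nonlinear problem tolerates some bounded sequence that no linear problem does, and fails on some bounded centered sequence.

### 4.2. A Single Noise Sequence

One bounded sequence keeps the iterates in a bounded set, so it can give only local information about a smooth map. For analytic maps, it can give all the information in Theorem 1.

**Theorem 2.** *Suppose that (S) holds, and let $f\in\mathcal F$ and $r>0$. There is a sign sequence $\boldsymbol e\in N(f)$ of amplitude $r$ with the following properties.*

1. *Suppose that $f$ is $C^2$ and that $Df(x)w$ is nonconstant on $\Omega=f^{-1}((-r,r)^d)$ for each $w\ne0$. Then every $C^2$ map $g\in\mathcal F$ that tolerates $\boldsymbol e$ equals $f$ on $\Omega$.*
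2. *Suppose that $f$ is analytic. Then an analytic $g\in\mathcal F$ tolerates $\boldsymbol e$ if and only if $g-f$ is linear with range in $W_f$.*

*Proof.* Take $\boldsymbol e$ from Proposition 2 with $k=1$. If $g$ tolerates $\boldsymbol e$, part 1 of Proposition 4 applies. In the first case $W=\{0\}$, so $T=I$ and $g=f$ on $\Omega$.

In the second case, the identities $g\circ T=f$ and $Df|_W=B$ extend from $\Omega$ to $\mathbb R^d$ by analyticity. Thus $W$ is flat and (12) follows. The converse is Proposition 1. □

The sequence in Theorem 2 need not be centered. We next impose this requirement, which makes all linear maps tolerate the noise, and prescribe several nonlinear maps at once. For analytic $f_1,\dots,f_k\in\mathcal F$, we use two nondegeneracy conditions.

**(G1)** For each $i$ and each $b\ne0$, the Hessian of $b^\top f_i^{-1}$ is nonsingular at some point.

**(G2)** For each $i\ne j$, there is a point at which $D(f_i^{-1})$ and $D(f_j^{-1})$ have no common eigenvalue.

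**Example 4.** For $d=1$, (G1) says only that the $f_i$ are nonlinear, and (G2) that they are distinct.

In any dimension, nonlinear analytic radial maps satisfy (G1). Indeed, let $f^{-1}(v)=\chi(\|v\|)v$ and $\|b\|=1$. At $v=tb$, $t>0$, the Hessian has eigenvalue $(t\chi(t))''$ along $b$ and $\chi'(t)$ on $b^\perp$. Neither of these analytic functions vanishes identically. Radial maps with distinct derivatives at $0$ satisfy (G2).

**Theorem 3.** *Suppose that (S) holds, and let $r>0$. Let $f_1,\dots,f_k\in\mathcal F$ be analytic and satisfy (G1) and (G2). Assume that they are odd or, more generally, that together with the identity map they are $r$-balanced. Then there is a centered sign sequence $\boldsymbol e$ of amplitude $r$ such that, for analytic $g\in\mathcal F$,*

$$\boldsymbol e\in N(g)\iff g\text{ is linear or }g\in\{f_1,\dots,f_k\}.$$

*Proof.* Let $f_0$ be the identity, and take $\boldsymbol e$ from Proposition 2 for $f_0,\dots,f_k$.

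($\Longleftarrow$) Each $f_i$ tolerates $\boldsymbol e$. Since $f_0$ does, $\boldsymbol e$ is centered, and every linear map in $\mathcal F$ tolerates it.

($\Longrightarrow$) We have $M_g=\sum_{i=0}^kT_iM_{f_i}$ on $\mathcal U_r$. If $T_1=\dots=T_k=0$, then $g^{-1}(v)=T_0v$ near $0$, and $g$ is linear by analyticity.

Otherwise, relabel so that $T_1\ne0$, and choose $b$ with $b^\top T_1\ne0$. In the notation of Proposition 3, $H_0=0$. Consider $\det H_1(v)$ and the resultants of the characteristic polynomials of $P_1(v)$ and $P_i(v)$, $2\le i\le k$. These are analytic functions on $\mathbb R^d$, and none vanishes identically, by (G1) and (G2). They are therefore all nonzero on a nonempty open subset of $(-r,r)^d$.

On that subset, (9) with $j=0$ gives $D(g^{-1})=D(f_1^{-1})$. By analyticity this holds everywhere. Both inverses vanish at $0$, so $g=f_1$. □

**Example 5.** Take $a_n=n^{-2/3}$ and the arithmetic average. There is a sequence $e_n=\pm1$ with $\frac1n\sum_{k\le n}e_k\to0$ for which the averaged algorithm finds the zeros of $2x+\sin x$ and $x+\tanh x$. With the same sequence, it fails for every other nonlinear analytic function in $\mathcal F$.

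The balance assumption cannot be omitted. Let $d=1$, let $f$ be strictly convex, and let $\boldsymbol e\in N(f)$ be centered. The averages of $x_n$ and $f(x_n)$ both tend to zero. Subtracting a supporting line of $f$ at $0$, and using boundedness of $\boldsymbol x$, gives $\mathcal A_c\{|x_n|\}\to0$. For any $g\in\mathcal F$, the difference $z_n$ of the two iterates eventually satisfies

$$|z_{n+1}|\le(1-ma_n/2)|z_n|+Ca_n|x_n|.$$

By (3), $\mathcal A_c\{|z_n|\}\to0$. Thus every $g\in\mathcal F$ tolerates $\boldsymbol e$.

### 4.3. The Step Size Constant

Replace $a_n$ by $\theta a_n$, with $\theta>0$. Then $x_n/\theta$ satisfies (1) with the original step size and with regression function $f_\theta(x)=f(\theta x)$. The constants for which the averaged algorithm converges to $0$ therefore form the set

$$\Theta(\boldsymbol e)=\{\theta>0:\boldsymbol e\in N(f_\theta)\}.$$

For linear $f$, this set is either empty or all of $(0,\infty)$. The nonlinear case is different.

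**Theorem 4.** *Suppose that (S) holds and that $f\in\mathcal F$ is nonlinear.*

1. *For any distinct $\theta,\theta'>0$, there is a bounded $\boldsymbol e$ such that $\Theta(\boldsymbol e)$ contains $\theta$ but not $\theta'$.*
2. *If $d=1$ and $f$ is odd and analytic, then every nonempty finite subset of $(0,\infty)$ equals $\Theta(\boldsymbol e)$ for some centered sign sequence of any prescribed amplitude.*
3. *If $d=1$ and $f$ is analytic, then for every bounded $\boldsymbol e$, the set $\Theta(\boldsymbol e)$ either equals $(0,\infty)$ or meets each compact subinterval in a finite set.*

*Proof.* (1) Otherwise, Theorem 1 shows that $f_\theta-f_{\theta'}$ is linear. After rescaling, $f(x)-f(\kappa x)=Lx$ for some linear $L$ and $0<\kappa<1$. Summing this identity over $x,\kappa x,\kappa^2x,\dots$ gives $f=L/(1-\kappa)$, a contradiction.

(2) The maps $f_\theta$ are odd, analytic, nonlinear, and pairwise distinct. Apply Theorem 3 to those indexed by the given set.

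(3) Let $\theta_0>0$ be an accumulation point of $\Theta(\boldsymbol e)$. Choose $n_0$ so that $\theta_0\ell a_n\le1$ for $n\ge n_0$. Put $y_n(\theta)=0$ for $n\le n_0$, and thereafter let

$$y_{n+1}(\theta)=y_n(\theta)-a_nf(\theta y_n(\theta))+a_ne_n.$$

By (2), this restart does not affect convergence of the average for any real $\theta>0$.

The map $f$ extends holomorphically to a neighborhood of a compact interval containing all the points $\theta_0y_n(\theta_0)$. For complex $\theta$, write $\delta_n=y_n(\theta)-y_n(\theta_0)$. As long as $|\delta_n|$ and $|\theta-\theta_0|$ are below a fixed threshold, Taylor's formula gives

$$|\delta_{n+1}|\le(1-m\theta_0a_n)|\delta_n|+Ca_n\big(|\delta_n|^2+|\theta-\theta_0|\big)\qquad(n\ge n_0).$$

Choose $0<\kappa<1$ below this threshold with $2C\kappa\le m\theta_0$. By induction, $|\delta_n|\le\kappa$ for all $n$ whenever $|\theta-\theta_0|<\kappa^2$.

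The averages $\bar y_n$ are thus uniformly bounded holomorphic functions on this disc. They tend to zero on a set accumulating at $\theta_0$, so by Vitali's theorem they tend to zero on the whole disc. Hence the accumulation points of $\Theta(\boldsymbol e)$ belong to it, and they form an open and closed subset of $(0,\infty)$. This subset is empty or all of $(0,\infty)$. □

For an odd, analytic, nonlinear scalar function, parts 2 and 3 give a complete description on any compact range of constants. The possible sets of successful constants are exactly the finite subsets and the whole range.

### 4.4. Averaging with the Step Size

Finally, take $\boldsymbol c=\boldsymbol a$, as in [WCK2, Theorem 5], with $a_1=1$ and $a_n<1$ for $n\ge2$. Then (S) fails. Let $\widetilde N(f)$ be the set of all noise sequences, bounded or not, for which $\mathcal A_a\boldsymbol x\to0$.

**Theorem 5.** *The bounded members of $\widetilde N(f)$ are the same for all $f\in\mathcal F$. For $f,g\in\mathcal F$, we have $\widetilde N(f)\subseteq\widetilde N(g)$ if and only if $g-f$ is linear, in which case the two sets are equal.*

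*Proof.* We use a classical Tauberian fact: if $\|z_{n+1}-z_n\|\le Ca_n$ and $\bar z_n\to0$, then $z_n\to0$. To see it, fix $h>0$, and let $n'$ be the first index with $\sum_{k=n}^{n'}a_k\ge h$. The identity

$$\bar z_{n'}-\bar z_{n-1}=\sum_{k=n}^{n'}a_k(z_k-\bar z_{k-1})$$

gives $h\limsup\|z_n\|\le Ch^2$. Now let $h\to0$.

Let $\boldsymbol x,\boldsymbol y$ be the iterates for $f,g$. Their difference $z_n=y_n-x_n$ satisfies

$$z_{n+1}=z_n-a_n[g(x_n+z_n)-g(x_n)]-a_n(g-f)(x_n). \tag{13}$$

If $\boldsymbol e\in\widetilde N(f)$ is bounded, the Tauberian fact gives $x_n\to0$. Then $z_n\to0$ by (2), which proves the first assertion.

($\Longleftarrow$) Let $g-f=L$ be linear and let $\bar x_n\to0$. By (13), $\delta_n=z_n+L\bar x_{n-1}$ satisfies

$$\begin{aligned}\delta_{n+1}&=\delta_n-a_n[g(x_n+z_n)-g(x_n)]-a_nL\bar x_{n-1}\\&=\delta_n-a_n[g(x_n+\delta_n)-g(x_n)]+o(a_n).\end{aligned}$$

By (2), $\delta_n\to0$. Hence $z_n\to0$ and $\bar y_n\to0$. Equality of the two sets follows by symmetry.

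($\Longrightarrow$) Let $p_1+p_2+p_3=0$. At each step, choose a label $i_n\in\{1,2,3\}$ whose weighted frequency so far is smallest. A frequency above $1/3$ is then multiplied by $1-a_n$, and any other frequency becomes at most $1/3+a_n$. Since the frequencies sum to one, they all tend to $1/3$.

Set $x_n=p_{i_n}$ and $e_n=f(x_n)+(x_{n+1}-x_n)/a_n$. Then $\boldsymbol e\in\widetilde N(f)\subseteq\widetilde N(g)$, so $\bar z_n\to0$. By (2) and (13), $\boldsymbol z$ is bounded and has increments $O(a_n)$. Therefore $z_n\to0$.

Kronecker's lemma now gives $\mathcal A_a\{(z_{n+1}-z_n)/a_n\}\to0$. Dividing (13) by $a_n$ and averaging yields

$$\sum_{i=1}^3(g-f)(p_i)=0.$$

Taking $p_3=0$ shows that $g-f$ is odd, and the general case then shows that it is additive. Being continuous, it is linear. □

## 5. Conclusion

Without averaging, and for linear problems with averaging, convergence is a property of the noise alone. We have shown that for nonlinear problems with averaging, the tolerated noise determines the regression function up to an explicit linear term. This holds for bounded noise when the averaging is slower than the algorithm, and for unrestricted noise when the averaging sequence is the step size. Any necessary and sufficient noise condition for a fixed nonlinear problem must therefore encode essentially all of $f$.

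Our sequences contain fluctuations on the time scale of the algorithm, which keep the unaveraged iterates from converging. They are thus consistent with results such as [PJ, LM], whose probabilistic assumptions exclude such fluctuations.

Two questions remain open. The first is to describe, for $d\ge2$, all linear relations among three or more mean responses when (G1) or (G2) fails. The second is whether Theorem 1 extends to infinite-dimensional Hilbert spaces.
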